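# Residual and local variance estimation by first and second nearest neighbors in a data-chosen norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual variance estimator based on first and second nearest neighbors has one free ingredient, the metric. We ask what happens if it is minimized, on the same i.i.d. sample, over all norms on $\mathbb R^d$, $d\ge2$. The minimum is strongly consistent if $X$ has a density and $Y$ is square integrable. The density cannot be omitted: for a certain atomless design the minimum is inconsistent for every bounded $Y$ with positive residual variance.

Now let $X$, its density and $Y$ be bounded. If the regression function is Lipschitz and the residual variance is positive, the minimum has a negative bias of exact order $n^{-2/(d+1)}$ for $d\ge4$ and $\sqrt{(\log n)/n}$ for $d=2$. For $d=3$ our bounds differ by a factor $\sqrt{\log n}$. In each case convergence is slower than for any fixed norm. In contrast, the partitioning estimator of a Lipschitz local variance, computed with the minimizing norm, has expected $L_1$ error at most the smallest bias among all norms plus $O(n^{-1/(d+2)})$.

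Key words: residual variance, local variance, nearest neighbors, choice of metric, strong consistency, rate of convergence.

AMS Subject classification: 62G05, 62G20, 60D05.

## 1 Introduction

Consider a random vector $X$ in $\mathbb R^d$, $d\ge2$, with distribution $\mu$, and a real response $Y$ with $\mathbf EY^2<\infty$. The regression function, the local variance and the residual variance are
$$m(x)=\mathbf E\{Y|X=x\},\qquad \sigma^2(x)=\mathbf{Var}\{Y|X=x\},\qquad V=\mathbf E\sigma^2(X).$$
We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. For a norm $\rho$, let $N[i,k]$ be the index of the $k$-th nearest neighbor of $X_i$ among the other points, with ties going to the smaller index. Put
$$W_i(\rho)=(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]}),\qquad V_n(\rho)=\frac1n\sum_{i=1}^nW_i(\rho).$$
For the Euclidean norm $\|\cdot\|$ we write $V_n$.

This estimator goes back to Evans and Jones [11] and was analyzed by Liitiäinen et al. [15, 16]. For bounded $X,Y$ and Lipschitz $m$, its mean error in a fixed norm is $O(n^{-1/2}+n^{-2/d})$. Ferrario and Walk [12] proved strong consistency for bounded $Y$, and obtained an estimator of $\sigma^2$ by averaging the $W_i$ over the cells of a partition. Related estimators are treated by Devroye et al. [6, 8]. For minimax rates under constant variance see Shen et al. [19] and Aronow and Lopatto [1].

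The definition in [12] leaves the metric to the user. Under a density every norm has nonnegative bias (Lemma 2.3), so it is natural to let the data choose:
$$V_n^*=\min\{V_n(\rho):\ \rho\text{ a norm on }\mathbb R^d\}.$$
Is $V_n^*$ consistent, what does the minimization cost, and can the minimizing norm be reused for the local variance?

Nearest neighbor statistics are optimized in this way for variable selection by Eirola et al. [10] and Azadkia and Chatterjee [2]. In classification, Devroye et al. [7], Chapter 26, select among quadratic norms, and Hatko [14] allows random norms independent of the sample. Fixed general metrics are studied by Cérou and Guyader [5], Györfi et al. [13] and Pestov [17]; the last paper notes that universal consistency with learned metrics is open. We know of no result on optimizing a nearest neighbor statistic over all norms on the same sample. The exponent $2/(d+1)$ found below is the one known for the discrepancy over convex sets (Schmidt [18], Stute [21], Dudley [9]). From that subject we borrow chaining with brackets and the idea of cutting caps off a ball.

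Section 2 bounds the deviations of $V_n(\rho)$ uniformly in $\rho$ when $X$, its density and $Y$ are bounded. Section 3 proves strong consistency of $V_n^*$ for every density and gives a singular counterexample. Under the boundedness conditions, Section 4 finds the rate for Lipschitz $m$ and $V>0$, except for a logarithmic gap when $d=3$. Section 5 treats a Lipschitz local variance.

## 2 Deviations Uniformly over All Norms

Throughout, $\mu$ has no atoms, so the $X_i$ are a.s. distinct. For the norm under discussion, $B(x,r)$ is the closed ball and $R_{i,k}=\rho(X_{N[i,k]}-X_i)$. Lebesgue measure is denoted by $\lambda$. Positive constants $c,C$ may depend on $d$ and on the distribution, but not on $n$, $\rho$ or the precision $\epsilon$. Suprema over norms are suprema of jointly Borel functions over a Polish space, hence universally measurable.

We shall often assume the following.

**(B)** $|Y|\le L$, and $\mu$ has a bounded density $f$ with bounded support.

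Under (B) we rescale so that the support lies in a Euclidean ball $Q$ of diameter 1. Set
$$\Delta_n=\sup_\rho|V_n(\rho)-\mathbf EV_n(\rho)|,\qquad T(\psi,\rho)=\sum_{i=1}^n\big(\psi(X_i)W_i(\rho)-\mathbf E\,\psi(X_i)W_i(\rho)\big),$$
and
$$r_n=\begin{cases}\sqrt{(\log n)/n},&d=2,\\ (\log n)/\sqrt n,&d=3,\\ n^{-2/(d+1)},&d\ge4.\end{cases}$$

**Theorem 2.1** *Assume (B) and $n\ge8$. Let $\Psi$ be a nonempty finite set of measurable functions $\mathbb R^d\to[-1,1]$ with $\log|\Psi|\le n/\log^2n$. Then*
$$\frac1n\,\mathbf E\sup_{\psi\in\Psi,\ \rho}|T(\psi,\rho)|\le C\left(r_n+\sqrt{\frac{\log|\Psi|}n}\right).$$
*In particular, $\mathbf E\Delta_n\le Cr_n$.*

We need several lemmas. The first is Stone's cone argument [20], whose constant does not depend on the norm.

**Lemma 2.2** *Let $\gamma=9^d+1$. For every norm and every $y\in\mathbb R^d$:*

*a) $y$ lies in at most $k\gamma$ of the balls $B(X_i,R_{i,k})$;*

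*b) $\mu\{x:\mu(B(x,\rho(x-y)))\le p\}\le\gamma p$ for all $p>0$.*

**Proof** By a volume comparison, the unit sphere of $\rho$ splits into at most $9^d$ Borel sets of $\rho$-diameter at most $1/2$. If $u,v$ lie in the cone over one of them and $0<\rho(v)\le\rho(u)$, then
$$\rho(u-v)\le\rho(u)-\rho(v)+\rho(v)\,\rho\Big(\frac u{\rho(u)}-\frac v{\rho(v)}\Big)\le\rho(u)-\frac{\rho(v)}2.\tag{1}$$
Place the cones at $y$. Among $k+1$ sample points in one cone, the farthest from $y$ is strictly closer to the other $k$ than to $y$. This gives a).

If $x$ belongs to the set in b), the points of its cone that are no farther from $y$ than $x$ have total mass at most $p$. Hence each cone contributes at most $p$. ■

By a), adding or deleting one observation affects at most $2\gamma$ of the $W_i(\rho)$. For bounded $Y$, replacing one observation therefore changes $nV_n(\rho)$, $nV_n^*$, $n\Delta_n$ and $T(\psi,\rho)$ by at most a constant depending only on $d$ and $L$. So McDiarmid's inequality applies to each of them. For the Euclidean norm and bounded $X$, integrating a) over $y$ also gives
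$$\sum_{i=1}^nR_{i,2}^d\le C.\tag{2}$$

**Lemma 2.3** *Put $b_n(\rho)=\mathbf EV_n(\rho)-V$, $n\ge4$.*

*a) One has*
$$|b_n(\rho)|\le\frac1{2n}\sum_{i=1}^n\sum_{k=1}^2\mathbf E\big(m(X_i)-m(X_{N[i,k]})\big)^2,$$
*and the right-hand side tends to $0$ for every fixed norm.*

*b) If $\mu$ has a density, then $\mathbf E\{W_1(\rho)|X_1=x\}\ge\sigma^2(x)$ for $\mu$-almost all $x$. In particular, $b_n(\rho)\ge0$.*

**Proof** Part a) is the argument for (8) in [12]. Conditioning on $X_1,\dots,X_n$ gives the inequality. Its right-hand side tends to zero for bounded continuous $m$, and Lemma 2.2a extends this to $L_2(\mu)$ by approximation.

For b) we use a standard conditioning (compare [5]). Given $(X_1,Y_1)=(x,y)$ and $R_{1,3}=r$, the two nearest observations, in random order, are independent with the law of $(X,Y)$ given $X\in B(x,r)$. Hence $W_1$ has conditional mean $(y-\bar m(x,r))^2$, where $\bar m(x,r)$ is the $\mu$-average of $m$ over the ball. Averaging over $Y_1$ gives $\sigma^2(x)+(m(x)-\bar m(x,r))^2$. ■

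For the rest of this section assume (B) and $n\ge 8$. Normalize all norms by $\max_{\|x\|=1}\rho(x)=1$, and let $\delta=n^{-3}$ and $1/n\le\epsilon\le1$. We call $\rho$ *$\epsilon$-close* to $\rho'$ if
$$|\rho(x)-\rho'(x)|\le\epsilon\rho'(x)+\delta\qquad(\|x\|\le1).$$

**Lemma 2.4** *There is a set of at most $n^C\exp(C\epsilon^{-(d-1)/2})$ norms such that every norm is $\epsilon$-close to one of them.*

**Proof** Put $\tilde\rho=\max(\rho,\delta\|\cdot\|)$. By John's theorem, $\|Ax\|\le\tilde\rho(x)\le\sqrt d\|Ax\|$ for some matrix $A$. Its singular values lie in $[\delta/\sqrt d,1]$. Rounding the entries gives one of at most $n^C$ matrices $A'$ with $\|A-A'\|\le\delta/(2\sqrt d)$. The norm $\tilde\rho(A'^{-1}\cdot)$ then lies between $\frac23\|\cdot\|$ and $2\sqrt d\|\cdot\|$.

Bronshtein's theorem [4] states that the support functions of the convex subsets of a fixed ball split into at most $\exp(C\epsilon^{-(d-1)/2})$ classes of diameter at most $\epsilon/2$ in the supremum norm on the unit sphere. For each $A'$ and each class that occurs, choose one representative $\tilde\rho$. ■

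Call $i$ *tied* for $(\rho,\epsilon)$ if
$$R_{i,k+1}-R_{i,k}\le2\epsilon R_{i,k+1}+2\delta\qquad\text{for }k=2\text{ or }k=3,\tag{3}$$
and let $S(\rho,\epsilon)$ be the number of tied indices. Suppose that $\rho$ is $\epsilon$-close to $\rho'$ and that $i$ is not tied for $(\rho',\epsilon)$. Then both norms select the same unordered pair of neighbors for $i$. This remains true after deleting any other observation. Thus
$$W_i(\rho)=W_i(\rho')\quad\text{before and after such a deletion.}\tag{4}$$

**Lemma 2.5** *For every norm, $\mathbf Ee^{S(\rho,\epsilon)}\le e^{Cn\epsilon}$.*

**Proof** First we show that, for $x\in Q$ and $r>0$,
$$\mu\{z:(1-2\epsilon)r-2\delta\le\rho(z-x)\le r\}\le C\epsilon\Big(\lambda(Q\cap B(x,r))+\frac1n\Big).\tag{5}$$
If $r\ge\delta/\epsilon$, the inner radius is at least $(1-4\epsilon)r$. Convexity of $Q$ gives $\lambda(Q\cap B(x,\theta r))\ge\theta^d\lambda(Q\cap B(x,r))$ for $0\le\theta\le1$, and (5) follows. Otherwise $r<\epsilon/n$. The normalization implies $\rho\ge|\langle u,\cdot\rangle|$ for some Euclidean unit vector $u$. So the ball lies in a slab of mass at most $C\epsilon/n$.

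Next attach to $i$ the tuple $(i,N[i,1],\dots,N[i,4])$. By Lemma 2.2a each tuple meets at most $20\gamma$ tuples, so at least $S/(20\gamma)$ of the tied tuples are pairwise disjoint. Consequently
$$e^S\le\sum_{s\ge0}e^{20\gamma s}\,\#\{\text{families of $s$ disjoint tied tuples}\}.$$

There are at most $n^{5s}/s!$ candidate families. Fix one and condition on its $5s$ points. Let $B_1,\dots,B_s$ be the balls centered at the first point of each tuple and passing through its last point. The family can occur only if these balls overlap at most $4\gamma$ times and the other points avoid their interiors. With $a=n/(12\gamma)$, the conditional probability is then at most
$$\Big(1-\mu\big(\textstyle\bigcup_lB_l\big)\Big)^{n-5s}\le e^{5s}\prod_le^{-3a\mu(B_l)}.$$
This bound factorizes. Writing $F_x(r)=\mu(B(x,r))$ and $t_k=\rho(z_k-x)$, we obtain $\mathbf Ee^S\le\exp(Cn^5I)$, where
$$I=\int 1_{\{t_1\le\dots\le t_4\text{ satisfy (3)}\}}\,e^{-3aF_x(t_4)}\,\mu(dx)\mu(dz_1)\cdots\mu(dz_4).$$

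For a tie between $t_k$ and $t_{k+1}$, bound the exponential by $\prod_{l\ne k}e^{-aF_x(t_l)}$. Each $F_x(t_l)$ is uniform on $[0,1]$, so the two points outside the tie contribute at most $a^{-2}$. Integrating $z_k$ by (5) gives
$$I\le\frac{C\epsilon}{a^2}\iint\Big(\lambda(Q\cap B(x,r))+\frac1n\Big)e^{-aF_x(r)}\,dF_x(r)\,\mu(dx).$$
By Fubini's theorem and Lemma 2.2b, the double integral is at most
$$\frac1a\int_Q\int e^{-aF_x(\rho(x-y))}\mu(dx)\,dy+\frac1{an}\le\frac{\gamma\lambda(Q)}{a^2}+\frac1{an}.$$
Thus $I\le C\epsilon n^{-4}$. ■

**Lemma 2.6** *Let $\rho$ be $\epsilon$-close to $\rho'$, let $|\psi|\le1$, and put $Z=T(\psi,\rho)-T(\psi,\rho')$. Then*
$$\log\mathbf Ee^{tZ}\le Cn\epsilon t^2\qquad(|t|\le c).$$

**Proof** Let $Z_j$ be computed without observation $j$, with the same centering constant. Then $|Z-Z_j|\le C$. By (4), only the $S=S(\rho',\epsilon)$ tied summands can be affected by a deletion. Each of them is affected by at most five indices $j$. Hence $\sum_j(Z-Z_j)^2\le CS$.

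We now use the entropy method. Write $\operatorname{Ent}U=\mathbf E\{U\log U\}-\mathbf EU\log\mathbf EU$ and $\phi(u)=e^u-u-1$. Theorems 6.6 and 4.13 of [3] give
$$\operatorname{Ent}e^{tZ}\le\sum_j\mathbf E\{e^{tZ}\phi(-t(Z-Z_j))\},\qquad \mathbf E\{Se^{tZ}\}\le\operatorname{Ent}e^{tZ}+\mathbf Ee^{tZ}\log\mathbf Ee^S.$$
Since $\phi(u)\le u^2$ for $|u|\le1$, these inequalities and Lemma 2.5 yield $\operatorname{Ent}e^{tZ}\le Cn\epsilon t^2\,\mathbf Ee^{tZ}$ for $0<t\le c$. Equivalently, $t^{-1}\log\mathbf Ee^{tZ}$ has derivative at most $Cn\epsilon$. Integrate from $0$, and repeat the argument for $-Z$. ■

**Proof of Theorem 2.1** Put $\epsilon_j=2^{-j}$ for $0\le j\le J$, where $\epsilon_J\le n^{-2/(d+1)}<2\epsilon_J$. Let $\mathcal N_j$ be the set from Lemma 2.4 for $\epsilon_j$. Then
$$\log(2|\Psi||\mathcal N_j|)\le H_j:=\log|\Psi|+C\log n+C\epsilon_j^{-(d-1)/2}.$$
Assign to each norm $\rho$ a member $\rho_J$ of $\mathcal N_J$ to which it is $\epsilon_J$-close. Assign to each $\rho_{j+1}\in\mathcal N_{j+1}$ a member $\rho_j$ of $\mathcal N_j$ to which it is $\epsilon_j$-close.

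We bound expected maxima by exponential moments. McDiarmid's inequality gives
$$\mathbf E\max|T(\psi,\rho_0)|\le C\sqrt{nH_0},$$
and Lemma 2.6 gives
$$\mathbf E\max|T(\psi,\rho_{j+1})-T(\psi,\rho_j)|\le C\big(\sqrt{n\epsilon_jH_{j+1}}+H_{j+1}\big).$$
By (4) and Lemma 2.5,
$$\mathbf E\sup|T(\psi,\rho)-T(\psi,\rho_J)|\le C\,\mathbf E\max_{\rho'\in\mathcal N_J}S(\rho',\epsilon_J)\le C(n\epsilon_J+H_J).$$
By the assumption on $|\Psi|$, the sum of these bounds is at most
$$C\Big(\sqrt{n\log|\Psi|}+\sqrt{n\log n}+\sqrt n\sum_{j=0}^J\epsilon_j^{(3-d)/4}+n^{(d-1)/(d+1)}\Big)\le C\big(\sqrt{n\log|\Psi|}+nr_n\big).\qquad■$$

## 3 Residual Variance Estimation: Strong Consistency

If $\mu$ has a density, Lemma 2.3b implies
$$-\Delta_n\le V_n^*-V\le\inf_\rho b_n(\rho)+\Delta_n.\tag{6}$$

**Theorem 3.1** *If $\mu$ has a density and $\mathbf EY^2<\infty$, then $\Delta_n\to0$ and $V_n^*\to V$ a.s.*

**Proof** In the first step let $|Y|\le L$. Put $E_M=\{x:\|x\|\le M,\ f(x)\le M\}$. Replace every observation with $X_i\notin E_M$ by an independent draw from the law of $(X,Y)$ given $X\in E_M$. The new sample is i.i.d. and satisfies (B). Each replacement changes all $nV_n(\rho)$ by at most a constant $C_{d,L}$. So Theorem 2.1 gives
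$$\limsup_n\mathbf E\Delta_n\le2C_{d,L}\,\mu(E_M^c).$$
Letting $M\to\infty$ shows $\mathbf E\Delta_n\to0$. McDiarmid's inequality and the Borel–Cantelli lemma give $\Delta_n\to0$ a.s.

In the second step let $Y^L$ be $Y$ clipped to $[-L,L]$, and let $V_n^L(\rho)$ be the corresponding estimator. Expand $W_i$ into four products. The Cauchy–Schwarz inequality and Lemma 2.2a give
$$\sup_\rho|V_n(\rho)-V_n^L(\rho)|\le16\gamma\Big(\frac1n\sum_iY_i^2\Big)^{1/2}\Big(\frac1n\sum_i(Y_i-Y_i^L)^2\Big)^{1/2}.\tag{7}$$
By the strong law of large numbers and the first step, a.s.
$$\limsup_n\Delta_n\le32\gamma\big(\mathbf EY^2\ \mathbf E(Y-Y^L)^2\big)^{1/2}.$$
Let $L\to\infty$. The assertion on $V_n^*$ follows from (6) and Lemma 2.3a. ■

The truncation step uses only the bound on how often a point can be a neighbor. It therefore also extends Theorem 2.1 of [12] to square integrable $Y$, a case left open there.

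For a fixed norm no density is needed. For $V_n^*$ the assumption cannot be removed.

**Theorem 3.2** *For every $d\ge2$ there is an atomless, compactly supported $\mu$ with the following property. Whenever $Y$ is bounded and $V>0$, one has $V_n(\rho)\to V$ a.s. for each fixed norm, but*
$$\limsup_nV_n^*<V\quad a.s.$$

The proof rests on a way of changing the neighbors of selected points and of no others. Until the end of this section, $N[i,k]$ and $R_{i,k}$ refer to the Euclidean norm, and $e_{i,k}$ is the unit vector from $X_i$ toward $X_{N[i,k]}$. Angles are taken between lines.

For $0<\epsilon<1/10$, call $j$ *critical* if $R_{j,3}\le(1+\epsilon)R_{j,2}$. Call $i$ *switchable* if both of the following hold:

- $R_{i,1}<R_{i,2}<R_{i,3}<R_{i,4}$ and $R_{i,3}<(1+\epsilon)R_{i,2}$;
- $e_{i,2}$ makes an angle of at least $2\sqrt\epsilon$ with every $e_{j,k}$ such that $j$ is critical, $k\le3$ and $(j,k)\ne(i,2)$.

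If $V>0$, there are $y<y'$, $p>0$ and a Borel set $G$ with $\mu(G)>0$ such that
$$\mathbf P\{Y\le y|X=x\}\ge p,\qquad\mathbf P\{Y\ge y'|X=x\}\ge p\qquad(x\in G).\tag{8}$$

**Lemma 3.3** *Let $U_n$ count the switchable $i$ for which $X_i$ and its three nearest neighbors lie in $G$. Then*
$$\mathbf E(V_n-V_n^*)\ge p^4(y'-y)^2\,\mathbf EU_n/n.$$

**Proof** For a set $I$ of switchable indices define the norm
$$\rho_I(x)=\max\Big\{\|x\|,\ (1+\epsilon)\max_{i\in I}|\langle x,e_{i,2}\rangle|\Big\}.$$
It lies between $\|\cdot\|$ and $(1+\epsilon)\|\cdot\|$, so noncritical indices keep their pair of neighbors.

Since $(1+\epsilon)\cos(2\sqrt\epsilon)\le1$, the first three distances of each critical index are unchanged. The only exception is the second distance of $i\in I$, which is multiplied by $1+\epsilon$. No distance decreases. Hence each $i\in I$ exchanges its second neighbor for its third, and no other summand changes. Therefore
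$$n(V_n-V_n(\rho_I))=\sum_{i\in I}(Y_i-Y_{N[i,1]})(Y_{N[i,3]}-Y_{N[i,2]}).$$
Take for $I$ the switchable indices with a positive term. For an index counted by $U_n$, the term is at least $(y'-y)^2$ with conditional probability at least $p^4$, given $X_1,\dots,X_n$. ■

We shall produce switchable indices from the planar quadruple
$$v_0=(0,0),\quad v_1=(0,-\tfrac12),\quad v_2=(1,0),\quad v_3=(0,1).\tag{9}$$
Seen from $v_0$, the second and third distances coincide. Seen from $v_2$, their ratio exceeds $1.25$. The line $v_0v_2$ makes an angle greater than $0.46$ with each of the other five connecting lines.

**Proof of Theorem 3.2** We work in a coordinate plane. Put
$$\eta_k=8^{-k}/100,\qquad\epsilon_k=\eta_k^2/16,\qquad a_0=1,\qquad a_{k+1}=a_k\epsilon_k/100.$$
For the words $w\in\{0,1,2,3\}^k$, $k\ge0$, choose pairwise disjoint intervals $[\theta_w-\eta_k,\theta_w+\eta_k]\subset[0,0.1]$. This is possible because their total length is $0.04$. Let $O_w$ be the rotation by $\theta_w$. Put $v^k_3=(1+\epsilon_k/2)v_3$ and $v^k_s=v_s$ for $s\le2$. With independent uniform letters $\omega_1,\omega_2,\dots$, let $\mu$ be the law of
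$$\sum_{k\ge0}a_k\,O_{\omega_1\dots\omega_k}\,v^k_{\omega_{k+1}}.$$
Write $[w]$ for the set of points whose address begins with $w$.

If $w$ has length $k$ and $s\ne t$, the difference of a point of $[ws]$ and a point of $[wt]$ is
$$a_k\big(O_w(v^k_s-v^k_t)+\zeta\big),\qquad\|\zeta\|\le\epsilon_k/40.\tag{10}$$
In particular, $\mu$ has no atoms. If $\{s,t\}=\{0,2\}$, the connecting line has direction within $\eta_k/2$ of $\theta_w$. Otherwise its direction is more than $0.3$ away from $[0,0.1]$, modulo $\pi$.

Suppose that $[w]$ contains exactly four sample points, one in each $[ws]$. By (10), the point in $[w0]$ has its three neighbors in $[w1],[w2],[w3]$, in this order. It satisfies the distance conditions for being switchable with $\epsilon=\epsilon_k$. Since the intervals are disjoint, the line to its second neighbor makes an angle of at least $\eta_k/2=2\sqrt{\epsilon_k}$ with the line through any other pair of sample points. That second neighbor is not critical. So the point in $[w0]$ is switchable.

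Choose $k$ with $4^k\le n<4^{k+1}$. By martingale convergence, for large $k$ a proportion of at least $\mu(G)/2$ of the words of length $k$ satisfy $\mu(G\cap[w])\ge\frac78\,4^{-k}$. For these words $\mu(G\cap[ws])\ge4^{-k}/8$ for all $s$. The configuration above, with all four points in $G$, then has probability at least
$$n(n-1)(n-2)(n-3)\,(4^{-k}/8)^4\,(1-4^{-k})^{n-4}\ge c.$$
Hence $\mathbf EU_n\ge cn$. Lemmas 3.3 and 2.3a give $\limsup\mathbf EV_n^*<V$, whereas $\mathbf EV_n(\rho)\to V$ for each fixed norm. McDiarmid's inequality gives both almost sure assertions. ■

The norms responsible for this failure converge to the Euclidean norm. Restricting the search to a fixed neighborhood of that norm therefore does not help.

## 4 Residual Variance Estimation: Rate of Convergence

**Theorem 4.1** *Assume (B), let $m$ be Lipschitz continuous, and let $V>0$. Then for all large $n$,*
$$c\max\Big\{n^{-2/(d+1)},\sqrt{\frac{\log n}n}\Big\}\le V-\mathbf EV_n^*\le\mathbf E|V_n^*-V|\le Cr_n.$$
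*If $d\ge4$, then also a.s.*
$$0<\liminf_n\,n^{2/(d+1)}(V-V_n^*)\le\limsup_n\,n^{2/(d+1)}(V-V_n^*)<\infty.$$

The lower bound holds for each individual distribution satisfying the assumptions. In every dimension $d\ge2$ it is of larger order than the rate $n^{-1/2}+n^{-2/d}$ of a fixed norm. The bounds match except for $d=3$, where we have not determined the power of the logarithm.

The two terms of the lower bound come from two lemmas. The first uses norms close to the Euclidean one, and the second uses elongated ellipsoids.

**Lemma 4.2** *Under (B) and $V>0$, $\mathbf E(V_n-V_n^*)\ge cn^{-2/(d+1)}$ for all large $n$.*

**Proof** Balls and neighbors are Euclidean here. Shrinking $G$ and $p$ in (8), we may assume $f\ge p$ on $G$. Put $h=n^{-1/d}$ and $\epsilon=\kappa n^{-2/(d+1)}$. A large constant $A\ge10$ and a small constant $\kappa>0$ will be chosen in this order. Condition on $X_1=x$, where $x\in G$ is a Lebesgue density point of $G$. Write $\mathcal X=\{X_5,\dots,X_n\}$.

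In the first step we find free directions. For large $n$, the ball $B(x,Ah)$ misses $\mathcal X$ with probability at least $2c_1$, where $c_1=c_1(A)>0$. By Lemma 2.5, the expected number of critical indices of the sample $\mathcal X$ is at most $Cn\epsilon$. So with probability at least $c_1$ the ball is empty and $\mathcal X$ has at most $Cn\epsilon/c_1$ critical indices. Fix such an $\mathcal X$.

Call $X_j\in\mathcal X$ *exposed* if its third neighbor ball, computed in $\mathcal X$, meets $B(x,2h)$. By (1), each cone at $x$ contains at most three exposed points. Forbid the following directions:

- those within angle $2\sqrt\epsilon$ of some $e_{j,k}$, $k\le3$, computed in $\mathcal X$, with $j$ critical in $\mathcal X$ or exposed;
- those within angle $4/A$ of a line from $x$ to an exposed point.

The forbidden proportion of the sphere is at most
$$C(n\epsilon/c_1+1)\epsilon^{(d-1)/2}+CA^{-(d-1)}.$$
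Since $n\epsilon^{(d+1)/2}=\kappa^{(d+1)/2}$, we can choose $A$ and then $\kappa$ so that this is at most $1/2$ for large $n$.

In the second step we place $X_2,X_3,X_4$. Let $D$ consist of the triples $(z_1,z_2,z_3)$ such that $\|z_2\|<\|z_3\|<(1+\epsilon)\|z_2\|$ and $\max_k\|z_k-Ov_k\|\le1/100$ for some orthogonal map $O$, with $v_k$ from (9). This set is rotation invariant and has volume at least $c\epsilon$. Fixing any one $z_k$ leaves a section of volume at most $C\epsilon$.

Under the uniform law on $D$, the direction of $z_2$ is therefore uniform, and each $z_k$ has a density bounded by $C$. As $x$ is a density point, for large $n$ at least a quarter of $D$ consists of triples for which the direction of $z_2$ is not forbidden and all $x+hz_k$ lie in $G$. The probability that $X_{k+1}=x+hz_k$, $k=1,2,3$, for such a triple is at least $c\epsilon n^{-3}$.

In the third step we check that index 1 is then switchable in the full sample. The distance conditions hold by construction. Each of $X_1,\dots,X_4$ has the other three as its nearest neighbors. By the properties of (9), index 3 is not critical, and the other five connecting lines satisfy the angle condition.

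An unexposed point of $\mathcal X$ keeps its three neighbors, so it is covered by the first prohibition if it is critical. The three neighbors of an exposed point are old neighbors or points of $B(x,2h)$. Lines of the latter kind are within angle $3/A$ of the line to $x$. The two prohibitions cover both kinds once $2\sqrt\epsilon\le1/A$.

The $(n-1)(n-2)(n-3)$ choices of the ordered indices of the three neighbors give disjoint events. Integrating over $x$ and applying Fatou's lemma, we obtain $\liminf\mathbf EU_n/(n\epsilon)>0$. Lemma 3.3 completes the proof. ■

The next proof uses the Sudakov minoration for independent symmetric signs $\eta_j$ (Talagrand [22], Chapter 5). If $K$ vectors $u^l$ have mutual Euclidean distances at least $a$ and coordinates bounded by $b$, then
$$\mathbf E\max_l\sum_j\eta_ju_j^l\ge c\min\{a\sqrt{\log K},\,a^2/b\},\tag{11}$$
with an absolute constant $c$.

**Lemma 4.3** *Under the assumptions of Theorem 4.1, let $d\in\{2,3\}$. Then $V-\mathbf EV_n^*\ge c\sqrt{(\log n)/n}$ for all large $n$.*

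**Proof** Let $K=\lfloor n^{1/100}\rfloor$. For $1\le l\le K$ put $\rho_l(x)=\|A_lx\|$, where $A_l$ rotates the first coordinate plane by $l/K$ and then multiplies the first two coordinates by $K^2$ and $K^{-2}$. The unit balls have the same volume as the Euclidean one. Any two of them intersect in volume at most $CK^{-3}$.

The Euclidean distance from $X_i$ to its two $\rho_l$-neighbors is at most $K^4$ times its Euclidean second neighbor distance. By (2) and Lemma 2.3a,
$$\max_lb_n(\rho_l)\le CK^8n^{-2/d}=o(n^{-1/2}).\tag{12}$$
Write
$$nV_n(\rho_l)=\sum_iY_i^2-\sum_{j<k}a^l_{jk}Y_jY_k,$$
with symmetric integer coefficients that depend only on the $X_i$ and vanish on the diagonal. Expanding the $W_i$ shows $\sum_ka^l_{jk}=2$, and Lemma 2.2a gives $\sum_k|a^l_{jk}|\le C$. Let $H_l$ be $\sum_{j<k}a^l_{jk}Y_jY_k$ minus its mean. By (12) it suffices to prove
$$\mathbf E\max_lH_l\ge c\sqrt{n\log n}.\tag{13}$$

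In the first step we show that, uniformly in $l\ne l'$ and for large $n$,
$$\mathbf E\,\#\{(j,k):X_j,X_k\in G,\ a^l_{jk}\ne a^{l'}_{jk}\}\ge cn.\tag{14}$$
Every row of $a^l$ has a nonzero entry. Such an entry joins two members of a triple $\{i,N[i,1],N[i,2]\}$. Only $o(n)$ triples, in expectation and uniformly in $l$, meet both $G$ and its complement. To see this, approximate $1_G$ in $L_1(\mu)$ by a Lipschitz function, and use Lemma 2.2a, (2) and $K^4n^{-1/d}\to0$. So $a^l$ has, in expectation, at least $n\mu(G)-o(n)$ nonzero entries within $G$.

Put $t=(K/n)^{1/d}$. For either norm, the balls $B(X_i,t)$ lie in a fixed bounded set and have volume $cK/n$. By Lemma 2.2a, at most $Cn/K$ indices have $R_{i,2}>t$. Apart from the entries arising from these indices, a common nonzero entry of $a^l$ and $a^{l'}$ requires $X_j-X_k$ to have length at most $2t$ in both norms. The expected number of such pairs is at most $Cn^2t^dK^{-3}=o(n)$. This proves (14).

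In the second step let $I=\{j:j\le n/2\}$. Let $\mathcal F$ be generated by all $X_i$ and by the $Y_k$ with $k\notin I$. Expanding in $\xi_j=Y_j-m(X_j)$, $j\in I$, gives
$$H_l=H_l^0+H_l^1+H_l^2,\qquad H_l^0=\mathbf E\{H_l|\mathcal F\},\qquad H_l^1=\sum_{j\in I}u_j^l\xi_j,$$
where $H_l^2$ is the bilinear part and
$$u_j^l=\sum_{k\in I}a^l_{jk}m(X_k)+\sum_{k\notin I}a^l_{jk}Y_k.$$
Keep each $Y_j$, $j\in I$, independently with probability $\theta$, and otherwise redraw it given $X_j$. This preserves the law of the sample, so Jensen's inequality gives
$$\mathbf E\max_lH_l\ge\mathbf E\max_l(H_l^0+\theta H_l^1+\theta^2H_l^2).$$
Bounded differences imply $\mathbf E(H_l^0)^2\le Cn$ and $\mathbf E\max_l|H_l^2|\le C\sqrt{n\log n}$. The set $\Lambda$ of those $l$ with $(H_l^0)^2\le\frac2K\sum_{l'}(H_{l'}^0)^2$ is $\mathcal F$-measurable and has at least $K/2$ elements. Hence
$$\mathbf E\max_lH_l\ge\theta\,\mathbf E\max_{l\in\Lambda}H_l^1-C\theta^2\sqrt{n\log n}-C\sqrt n.\tag{15}$$

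In the third step we bound the linear part. A centered variable $\xi$ dominates $\frac12(\mathbf E|\xi|)\eta$ in convex order, where $\eta$ is a symmetric sign. Indeed, it dominates $\mathbf E\{\xi|1_{\{\xi>0\}}\}$, whose two values have modulus at least $\frac12\mathbf E|\xi|$. By (8), $\mathbf E\{|\xi_j|\,|X_j\}\ge p(y'-y)$ when $X_j\in G$. Thus
$$\mathbf E\max_{l\in\Lambda}H_l^1\ge c\,\mathbf E\max_{l\in\Lambda}\sum_{j\in I,\ X_j\in G}\eta_ju_j^l.$$

Put $D_{ll'}=\sum_{j\in I,\,X_j\in G}(u_j^l-u_j^{l'})^2$. Since $\sigma^2\ge c$ on $G$, taking conditional variances given the $X_i$, and using (14) and exchangeability, gives $\mathbf ED_{ll'}\ge cn$. The variable $D_{ll'}$ has bounded differences. So with probability at least $1-K^2e^{-cn}$, all $D_{ll'}$, $l\ne l'$, exceed a fixed positive multiple of $n$.

On this event apply (11), using $|u_j^l|\le C$. Off it, the conditional expectation of the maximum is nonnegative. We get $\mathbf E\max_{\Lambda}H_l^1\ge c\sqrt{n\log n}$. A small fixed $\theta$ in (15) now gives (13). ■

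**Proof of Theorem 4.1** By (2) and Lemma 2.3a, $b_n(\|\cdot\|)\le Cn^{-2/d}$. The upper bound follows from (6) and Theorem 2.1. Since $n^{-2/d}=o(n^{-2/(d+1)})$, the lower bound follows from Lemmas 4.2 and 4.3. Finally, McDiarmid's inequality gives $V_n^*-\mathbf EV_n^*=O(\sqrt{(\log n)/n})$ a.s., which is $o(n^{-2/(d+1)})$ for $d\ge4$. ■

## 5 Local Variance Estimation

Take a partition into cubes of side $h_n$, and let $A_n(x)$ be the cube containing $x$. The estimator of [12], formed with the norm $\rho$, is
$$\sigma_n^2(x;\rho)=\frac{\sum_iW_i(\rho)1_{A_n(x)}(X_i)}{\sum_i1_{A_n(x)}(X_i)}\qquad(0/0=0).$$
For the Euclidean norm, bounded $X$ and $Y$, and Lipschitz $m$ and $\sigma^2$, its expected $L_1$ error is $O(n^{-1/(d+2)})$ when $h_n\asymp n^{-1/(d+2)}$ ([12], Theorem 4.1). At this scale the minimization costs nothing.

**Theorem 5.1** *Assume (B), let $\sigma^2$ be Lipschitz continuous, and take $h_n\asymp n^{-1/(d+2)}$. Let $\hat\rho$ minimize $V_n(\rho)$ on the same sample. Then*
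$$\mathbf E\int|\sigma_n^2(x;\hat\rho)-\sigma^2(x)|\,\mu(dx)\le\inf_\rho b_n(\rho)+Cn^{-1/(d+2)}.$$
*In particular, the error is $O(n^{-1/(d+2)})$ if $m(x)=g(Px)$ for an unknown $k\times d$ matrix $P$ of rank $k\ge1$ and a function $g$ that is Hölder continuous with exponent $k/(2d+4)$.*

**Proof** Let $A$ run over the $l_n=O(h_n^{-d})$ cubes of positive mass, and let $\mu_n$ be the empirical measure. As in [12], replace the random denominator by $n\mu(A)$. For every norm this gives
$$\int|\sigma_n^2(x;\rho)-\sigma^2(x)|\,\mu(dx)\le4L^2\sum_A|\mu_n(A)-\mu(A)|+\frac1n\sum_A|T(1_A,\rho)|+b_n(\rho)+Ch_n.$$
Here Lemma 2.3b is essential. The biases of the cells are all nonnegative, so their absolute values add up to the global bias $b_n(\rho)$.

The first sum has expectation at most $\sqrt{l_n/n}$. The second equals $\max_{\psi\in\Psi}T(\psi,\rho)$, where $\Psi$ consists of the $2^{l_n}$ sign functions that are constant on these cubes. Theorem 2.1 bounds it uniformly in $\rho$. Moreover, $b_n(\hat\rho)\le\inf_\rho b_n(\rho)+2\Delta_n$. The expected error is therefore at most
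$$\inf_\rho b_n(\rho)+C\big(\sqrt{l_n/n}+h_n+r_n\big),$$
which proves the first assertion.

For the second, take $\rho(x)=\|Px\|+\|x\|/n$. Let $R_i'$ be the Euclidean second neighbor distance of $PX_i$ in the projected sample. Both $\rho$-neighbors of $X_i$ have projected distance at most $R_i'+1/n$ from it. By (2) in $\mathbb R^k$, $\sum_i(R_i')^k\le C$. With $\alpha=k/(2d+4)$, Lemma 2.3a and Jensen's inequality give $b_n(\rho)\le Cn^{-2\alpha/k}=Cn^{-1/(d+2)}$. ■
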